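# Taxing from the Status Quo: A Worst Case Analysis of Best-Reply Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaioff, Mundel and Nisan showed that if the marginal externality of a public good varies by a factor of $H$ and demand is unknown, the best load-dependent tax has a worst-case price of anarchy of $\sqrt H$. A new tax, however, is imposed on a good that everyone is already using. We ask what a tax can guarantee about the equilibrium that best replies reach from that state.

For a continuum of agents who revise at a common rate, and continuous taxes, we find the optimal ratio exactly for every $H$. It is $\sqrt{\ln H}+\frac12+o(1)$. For $n\ge2$ myopic agents who revise in uniformly random order, the optimal expected ratio is $\Theta(H^{1/3})$. It becomes $\Theta(\min\{H^{1/5},n^{1/4}\})$ if the final places are reassigned to the agents who value them most. If the order is adversarial, the optimal ratio tends to $\sqrt H$ as $n$ grows. The externality need be neither convex nor concave.

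## 1 Introduction

This paper studies what happens after a tax is placed on a good that used to be free, such as a road or the right to emit. The planner knows the harm $l(x)$ caused by a load $x$, but not the demand. She announces a tax $t(x)$ for every load, and the agents gradually adjust.

When $l$ is not convex there may be several equilibria. Babaioff, Mundel and Nisan [1] judge a tax by the worst of them. For the family $\mathcal L_H$ of externalities whose derivative varies by a factor of at most $H$, they prove that the Pigouvian tax $t=l'$ [9] loses a factor of $H$ and that the best tax loses $\sqrt H$. They also simulate random best replies under the Pigouvian tax, and find that the outcome depends on the starting point.

The model itself supplies a starting point: without a tax, everyone uses the good. We call this state the *status quo*, and ask:

> What is the best tax, and how good is it, when it is judged by the equilibrium that best replies reach from the status quo?

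### 1.1 A Continuum of Agents

For $H>1$, let $\rho(H)$ be the unique solution in $(1,\sqrt H)$ of
$$\rho^2-\frac{H}{H-1}(\rho-1)=\ln\frac{H-1}{\rho^2-1}.\tag{1}$$

**Theorem ("Continuum").** Suppose that all agents revise at the same rate and that taxes are bounded and continuous at positive loads. The best ratio that can be guaranteed from the status quo, in the worst case over $\mathcal L_H$, is exactly $\rho(H)=\sqrt{\ln H}+\frac12+o(1)$.

For $H=10^6$ this is about $3.74$, whereas $\sqrt H=1000$. The gain requires a suitable tax, since the Pigouvian tax still loses a factor of $H$. We give an explicit one-parameter family of taxes that is optimal for each individual $l$.

### 1.2 Finite Populations

In the process simulated in [1] there are finitely many agents, and a random one best-replies in each round. Its worst case is very different from that of the continuum.

**Theorem ("Finite Populations").** Consider $n\ge2$ myopic agents who disregard their own effect on $l$ and use the good when indifferent. In the worst case over externalities with increments in $[1,H]$, the best ratios from the status quo are as follows. All implied constants are absolute.

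| Order of moves | Cost | Best ratio |
|---|---|---|
| Adversarial | Final state | At most $\sqrt H$, with limit $\sqrt H$ as $n\to\infty$ |
| Uniformly random | Final state, in expectation | $\Theta(H^{1/3})$ |
| Uniformly random | Final load with places assigned efficiently, in expectation | $\Theta(\min\{H^{1/5},n^{1/4}\})$ |

The exponent $1/3$ arises because the wrong agent may end up holding a place. The last row removes this effect and isolates a second one. A good tax is high where $l$ is steep, so some agents who ought to use the good leave there and must return later. Their return races against the departure of the others, and the load can fall below its target by about the square root of that target. One high tax just below the target makes the shortfall permanent. We show that no tax avoids this. The finite bounds do not tend to $\rho(H)$ because the worst externality is chosen separately for each $n$.

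Section 2 defines the continuum model, and Section 3 solves it. Section 4 treats finite populations.

### 1.3 Related Work

The model and the $\sqrt H$ benchmark are from [1]. Taxes that optimize the worst equilibrium of atomic congestion games are studied in [8].

The closest precedent for Section 3 is in cost sharing. A Moulin mechanism [7] starts with all agents and removes those who refuse their price, and its prices never fall. Roughgarden and Sundararajan [11] determined its social cost ratio up to a factor of two. Their bounds imply that scaled Shapley prices achieve $O(\sqrt{\log n})$ for submodular costs, and that this order is optimal among Moulin mechanisms. For concave $l$, the square root of a logarithm is thus essentially theirs, and Theorem 3 adapts their harmonic example. Section 3 adds arbitrary shapes of $l$, the optimal tax and the exact value. For such $l$, prices may have to fall as agents leave. Agents then return, which causes the effects studied in Section 4.

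Equilibria reached from a natural initial state have been studied in network design with fixed cost shares [2, 4]. The influence of the order of moves is studied in [3, 6]. Sandholm [12] shows that Pigouvian prices select efficient states in the long run when agents make logit errors. Our agents make no errors and stop at the first equilibrium. We also use Rosenthal's potential [10] and the covering argument behind the one-sided Hardy–Littlewood maximal inequality.

## 2 The Model

We use the Public-Good Congestion Game of [1]. The population has mass $1$, and the *load* $x$ is the mass of users. After rescaling money, an externality $l:[0,1]\to\mathbb R_{\ge0}$ in $\mathcal L_H$ satisfies
$$x-y\le l(x)-l(y)\le H(x-y)\qquad(y<x).$$
A non-increasing function $\alpha:[0,1]\to\mathbb R_{\ge0}$ gives each agent's cost of going without the good. The *social cost* is
$$SC(x)=l(x)+\int_x^1\alpha(z)\,dz.$$

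A *tax* is a bounded function $t:[0,1]\to\mathbb R_{\ge0}$ that is continuous on $(0,1]$. Nobody pays $t(0)$, and we set it to $\limsup_{x\downarrow0}t(x)$. The tax may depend on $l$ but not on $\alpha$. A load $x$ is an *equilibrium* if $\alpha(x^-)\ge t(x)\ge\alpha(x^+)$, where $\alpha(0^-)=\infty$ and $\alpha(1^+)=-\infty$.

When all agents revise at rate $1$, the load follows the aggregate best-reply dynamics (see [5]). That is, $x(\cdot)$ is absolutely continuous, $x(0)=1$, and almost everywhere
$$|\{z:\alpha(z)>t(x)\}|\ \le\ \dot x+x\ \le\ |\{z:\alpha(z)\ge t(x)\}|.\tag{2}$$

**Definition 1 (Status-Quo Equilibrium).** An equilibrium $\hat x$ is a *status-quo equilibrium* if $\alpha(z)\le t(z)$ for all $z>\hat x$.

**Observation 1.** A status-quo equilibrium exists, and every limit point of a solution of (2) is one.

*Proof.* Let $x_0=\sup(\{0\}\cup\{z:\alpha(z)>t(z)\})$. By continuity, $\alpha(x_0^-)\ge t(x_0)$, and $\alpha(x^+)\le t(x)$ for all $x\ge x_0$. So $x_0$ is a status-quo equilibrium, and so is every $x>x_0$ unless $\alpha(x^-)<t(x)$.

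If $z>0$ and $\alpha(z)>t(z)$, then $\dot x>0$ at loads just below $z$. Hence the load never falls below $x_0$. If $\alpha(x^-)<t(x)$, then $\dot x$ is bounded above by a negative constant on a neighborhood of $x$. The load crosses that neighborhood at most once, in bounded time, so $x$ is not a limit point. ∎

**Definition 2 (Taxed Price of Anarchy from the Status Quo).** A tax *guarantees* $r$ if $SC(\hat x)\le r\min_xSC(x)$ for every $\alpha$ and every status-quo equilibrium $\hat x$. Let $TPoA^\downarrow(l)$ be the infimum of the ratios that can be guaranteed for $l$, and let $TPoA^\downarrow(\mathcal L_H)=\sup_{l\in\mathcal L_H}TPoA^\downarrow(l)$.

In our lower-bound instances, *every* status-quo equilibrium has the stated cost. The value we find therefore does not depend on which of them the dynamics select.

## 3 Bounds for a Continuum of Agents

For $r>1$ and $x>0$, define
$$t_r(x)=\sup_{0\le y<x}\frac{(l(x)-r\,l(y))_+}{r\,(x-y)}.$$

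**Lemma 1.** Let $l\in\mathcal L_H$ and $r>1$.

(a) $t_r$ is a tax.

(b) Every tax $t$ that guarantees $r$ satisfies $t\ge t_r$ on $(0,1]$.

(c) If $\hat x$ is an equilibrium under $t_r$ and $y\le\hat x$, then $SC(\hat x)\le r\,SC(y)$.

*Proof.* (a) Clearly $t_r\le H/r$. Since $l(y)\ge y$, we have $l(x)-r\,l(y)\le H(x-y)-(r-1)y$. So only the points $y=sx$ with $0\le s\le H/(H+r-1)$ matter. Thus $t_r(x)$ is the maximum of a jointly continuous function over a fixed compact set of values $s$, and it is continuous on $(0,1]$.

(b) Let $\alpha=t(x)+\epsilon$ on $[0,x]$ and $\alpha=0$ elsewhere. Every status-quo equilibrium is at least $x$. Comparing with $y<x$ gives $l(x)\le r\big(l(y)+(t(x)+\epsilon)(x-y)\big)$. Let $\epsilon\to0$.

(c) For $y<\hat x$,
$$l(\hat x)\le r\big(l(y)+t_r(\hat x)(\hat x-y)\big)\le r\Big(l(y)+\int_y^{\hat x}\alpha\Big).$$
Add $\int_{\hat x}^1\alpha$ to both sides. ∎

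**Theorem 1 (Optimal Tax).** If any tax guarantees $r>1$ for $l\in\mathcal L_H$, then $t_r$ does.

*Proof.* Let $t$ guarantee $r$. Let $\hat x$ be a status-quo equilibrium for $t_r$ and $\alpha$, and let $x^*$ be optimal. By Lemma 1(c) we may assume $x^*>\hat x$.

Replace $\alpha$ by a large constant on $[0,\hat x]$ and by $0$ on $(x^*,1]$. Since $t\ge t_r$, the point $\hat x$ is a status-quo equilibrium for $t$ and the new function. Hence $l(\hat x)+\int_{\hat x}^{x^*}\alpha\le r\,l(x^*)$, which gives $SC(\hat x)\le r\,SC(x^*)$. ∎

**Lemma 2.** Equation (1) has a unique solution $\rho\in(1,\sqrt H)$, and $\rho=\sqrt{\ln H}+\frac12+o(1)$ as $H\to\infty$. For all $s>0$,
$$\rho H+s-1+(H-1)\ln s\le\rho^2(s+H-1),\tag{3}$$
with equality at $s^*=(H-1)/(\rho^2-1)>1$.

*Proof.* The left side of (1) minus its right side tends to $-\infty$ as $\rho\downarrow1$ and is positive at $\sqrt H$. Its derivative $\frac{2\rho^3}{\rho^2-1}-\frac H{H-1}$ is positive in between. As $H\to\infty$, equation (1) forces $\rho\to\infty$ and gives $(\rho-\frac12)^2=\ln H+O(\ln\rho)$, which yields the expansion.

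The left side of (3) minus its right side is concave in $s$ and is maximized at $s^*$. There it vanishes by (1). ∎

**Theorem 2 (Continuum Upper Bound).** For every $l\in\mathcal L_H$, the tax $t_\rho$ guarantees $\rho=\rho(H)$.

*Proof.* Let $\hat x$ be a status-quo equilibrium and let $x^*$ be optimal.

**First Case: $x^*\le\hat x$.** This is Lemma 1(c).

**Second Case: $x^*>\hat x$.** Put $a=l(\hat x)/H$. We claim that
$$\rho\,\alpha(z)\le\frac{l(z)}{z-\hat x+a}\qquad(z>\hat x).\tag{4}$$

Take $0<\mu<\rho\alpha(z)$ and let $g(y)=l(y)-\mu y$. Every $p\in(\hat x,z]$ has $\rho t_\rho(p)\ge\rho\alpha(p)>\mu$, so some $y<p$ has $g(y)<g(p)$. Therefore a minimizer $y$ of $g$ on $[0,z]$ lies in $[0,\hat x]$, and $g(y)<g(z)$. In particular $\mu<H$. Also $l(y)\ge H(a-\hat x+y)_+\ge\mu(a-\hat x+y)$. Hence
$$l(z)>l(y)+\mu(z-y)\ge\mu(z-\hat x+a),$$
which proves (4).

Put $b=x^*-\hat x+a$, and define $c$ by $l(x^*)=b+(H-1)c$. The slope bounds give $a\le c\le b$. For $z\in[\hat x,x^*]$ and $u=z-\hat x+a$, they also give
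$$l(z)\le\min\{Hu,\ u+(H-1)c\}.$$
Integrating (4), with the logarithmic term read as $0$ if $c=0$, we obtain
$$\begin{aligned}
\rho\Big(l(\hat x)+\int_{\hat x}^{x^*}\alpha\Big)
&\le\rho Ha+H(c-a)+(b-c)+(H-1)c\ln\frac bc\\
&\le\rho Hc+(b-c)+(H-1)c\ln\frac bc\\
&\le\rho^2\,l(x^*).
\end{aligned}$$
The last step is (3) with $s=b/c$, and is trivial if $c=0$. Divide by $\rho$ and add $\int_{x^*}^1\alpha$. ∎

**Theorem 3 (Continuum Lower Bound).** For every $H>1$, some $l\in\mathcal L_H$ has $TPoA^\downarrow(l)\ge\rho(H)$. Hence $TPoA^\downarrow(\mathcal L_H)=\rho(H)$.

*Proof.* Let $c=1/s^*$ and $l(x)=\min\{Hx,\ x+(H-1)c\}$. Suppose that $t$ guarantees $r>1$. Lemma 1(b) gives $t(z)\ge l(z)/(rz)$.

Let $\alpha$ be a constant larger than $\sup t$ on $[0,c]$, and let $\alpha(z)=(1-\epsilon)l(z)/(rz)$ for $z>c$. This function is non-increasing, and $c$ is the only status-quo equilibrium. Comparing with load $1$ and letting $\epsilon\to0$ gives
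$$Hc+\frac1r\Big(1-c+(H-1)c\ln\frac1c\Big)\le r\big(1+(H-1)c\big).$$
By Lemma 2 the two sides are equal at $r=\rho$. The left side decreases in $r$ and the right side increases, so $r\ge\rho$. ∎

*Remark (The Pigouvian Tax).* Let $l(0)=0$, and let $l'$ be continuous, equal to $H$ on $[0,1-\epsilon]$ and equal to $1$ at $1$. Take $\alpha\equiv1+\epsilon$. Under $t=l'$ the only status-quo equilibrium is $1$, and its ratio is at least $H(1-\epsilon)/(1+\epsilon)$.

## 4 Finite Populations

### 4.1 Finite Game Definition

There are $n\ge2$ agents with values $v_1\ge\dots\ge v_n\ge0$. The total externality $l:\{0,\dots,n\}\to\mathbb R_{\ge0}$ has increments in $[1,H]$. A tax is any function $t:\{1,\dots,n\}\to\mathbb R_{\ge0}$.

Initially everyone is a user. As in the continuum, agents disregard their own effect on $l$. At load $k$, a user wants to leave if $v_i<t(k)$, and a non-user wants to join if $v_i\ge t(k+1)$. A move between loads $j-1$ and $j$ is said to pass through *slot* $j$.

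For small $\epsilon>0$, every move decreases the potential $\sum_{j\le|S|}t(j)+\sum_{i\notin S}(v_i+\epsilon)$, where $S$ is the set of users. So the number of moves is bounded, which justifies optional stopping below. From now on $S$ is the final set of users and $X=|S|$.

In *random order*, each round selects a uniformly random agent, who moves if she wants to. Equivalently, the next mover is uniform among those who want to move.

**Definition 3 (Costs and Guarantees).** The costs of a state and of a load are
$$SC(S)=l(|S|)+\sum_{i\notin S}v_i,\qquad SC(k)=l(k)+\sum_{i>k}v_i.$$
The second is the discrete form of the function $SC$ in Section 2. It is the cost after the $k$ places are handed to the agents who value them most. Let $y$ be an optimal load and $OPT=SC(y)$, so that $y\le l(y)\le OPT$.

A tax *guarantees* $r$ if a given cost is at most $r\cdot OPT$ for all values. Taking the infimum over taxes and then the supremum over $l$ defines:

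- $TPoA^{\rm arb}(H,n)$, when the cost is the largest $SC(S)$ over all orders of moves;
- $TPoA^{\rm rand}(H,n)$, when it is $\mathbb E\,SC(S)$ in random order;
- $TPoA^{\rm load}(H,n)$, when it is $\mathbb E\,SC(X)$ in random order.

**Lemma 3.** Suppose that $l(0)=0$ and that $t$ guarantees $r$ in one of these senses. Then for every slot $j$, we have $t(j)>0$ and $t(j)\ge l(j)/r-l(j-1)$.

*Proof.* If all values are $0$, then $OPT=0$, so the load must fall to $0$. This requires $t>0$. Next, give $j-1$ agents the value $\max t$, one agent the value $t(j)$, and the rest $0$. The final load is $j$, while $OPT\le l(j-1)+t(j)$. ∎

Under such a tax, agents of value $0$ always want to leave and never return. We call them *zeros*.

### 4.2 Adversarial Order

**Theorem 4 (Adversarial Order).** $TPoA^{\rm arb}(H,n)\le\sqrt H$, and $\lim_{n\to\infty}TPoA^{\rm arb}(H,n)=\sqrt H$.

*Proof.* The upper bound is the argument of [1]. Under the constant tax $\sqrt H$, the final users are those with $v_i\ge\sqrt H$. If $X>y$, then $l(X)-l(y)\le\sqrt H\sum_{y<i\le X}v_i$. If $X<y$, then $\sum_{X<i\le y}v_i\le\sqrt H\,(l(y)-l(X))$.

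For the lower bound, let $n$ be large and $m=\lfloor\sqrt n\rfloor$. Let $l(0)=0$, with increments $1$ at slots $2,\dots,m$ and $H$ at all other slots. Suppose that $t$ guarantees $r$.

Take $j$ agents of value $t(j)$, and let the others be zeros who move first. The process stops at load $j$, so $l(j)\le rj\,t(j)$. Consequently the tax at slot $1$ and at each of the top $m$ slots exceeds
$$v=\frac Hr\Big(1-\frac m{n-m}\Big).$$

Now take $m$ agents of value $v$, and let the others be zeros. Let the $m$ agents leave first and the zeros afterwards. The process stops at load $0$, so $mv\le r\,l(m)\le r(H+m)$. Thus $r^2\ge(1-o(1))H$ as $n\to\infty$. ∎

### 4.3 Upper Bounds for Random Order

Given a threshold $v$, call slot $j$ *cheap* if $t(j)\le v$, and *dear* otherwise. For a ceiling $c$, let $d_c(k)$ be the number of consecutive cheap slots $k+1,k+2,\dots$ that do not exceed $c$. In particular $d_c(k)=0$ for $k\ge c$.

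The main tool bounds how far the load overshoots. It holds for every tax and all values.

**Lemma 4 (Overshoot).** Fix $1\le N\le n$ and use the threshold $v_N$. Let $J$ be the number of dear slots in $[1,N]$, and let $K$ be the largest of them, or $0$ if there is none. In random order,
$$\mathbb E\,(N-X)_+\le8\sqrt{JK}.$$

*Proof.* Call agents $1,\dots,N$ *top*. Let $h$ count the top non-users and $u$ the users who are not top, so the load is $k=N-h+u$. Three facts follow from the definitions:

- A top agent can leave only through a dear slot.
- Any other agent can join only through a cheap slot.
- If slot $k+1$ is cheap, all $h$ top non-users want to join.

Write $d=d_N$ and $W(k)=\sum_{j\ge k}d(j)$, and define
$$Z=\begin{cases}W(k)+u,&k\le N,\\ h+\#\{\text{dear slots in }(N,k]\},&k\ge N.\end{cases}$$
The two expressions agree at $k=N$, and always $Z\ge W(k)$. We show that $Z$ is a supermartingale.

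By the first two facts, no move through a slot above $N$ increases $Z$. A move through a dear slot $j\le N$ leaves $W$ unchanged and cannot increase $u$. A join through a cheap slot $j\le N$ lowers $W$ by at least $1$ and raises $u$ by at most $1$.

There remains a departure through a cheap slot $k\le N$. At most $u$ agents can make this move, and it changes $Z$ by $d(k-1)-1=d(k)$. If $d(k)>0$, then $k<N$ and slot $k+1$ is cheap. So $h>u$ top agents want to join, and each would change $Z$ by $-d(k)$. Since the mover is uniform, the expected change is at most $0$.

When the load first equals $N$, we have $Z=u\le N$. If that never happens, then $W(X)=0$. Therefore
$$\mathbb E\,W(X)\le N.\tag{5}$$

If $X<N$, then slot $X+1$ is dear, by the third fact. This settles the case $J=0$. It also shows that the cheap slots in $(X,N]$ form at most $J$ runs. A run of length $e$ contributes $e(e+1)/2$ to $W(X)$.

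**First Case: $N\le2K$.** By Cauchy–Schwarz, $(N-X)_+\le J+\sqrt{2J\,W(X)}$. By (5) and $J\le K$, the expectation is at most $J+\sqrt{2JN}\le3\sqrt{JK}$.

**Second Case: $N>2K>0$.** If $X<N$, then $(K,N]$ is one of the runs, so $W(X)>N^2/8$. By (5) this has probability at most $8/N$. Hence $\mathbb E(N-X)_+\le8\le8\sqrt{JK}$. ∎

Our taxes are built from the steepest average slope to the left of a load:
$$M(k)=\max_{0\le j<k}\frac{l(k)-l(j)}{k-j}\le\min\{H,l(k)\}.$$

**Lemma 5.** (a) For $\mu>0$, at most $l(y)/\mu$ slots $k\le y$ have $M(k)>\mu$.

(b) Let $\beta\ge1$. Suppose that each slot $k$ satisfies either $t(k)\ge M(k)/\beta$, or both $t(k)\ge1$ and $l(k)\le\beta k$. Then $l(X)\le\beta\cdot OPT$.

*Proof.* (a) Take the largest such $k$, and an interval $(j,k]$ on which the average slope exceeds $\mu$. Repeat among the slots up to $j$. The resulting intervals are disjoint, cover all such slots, and have total length at most $l(y)/\mu$.

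(b) This is clear if $X\le y$. If $X>y$, either alternative gives $l(X)\le\beta\big(l(y)+(X-y)t(X)\big)$. All $X$ users have value at least $t(X)$, so $(X-y)t(X)\le\sum_{i>y}v_i$. ∎

**Theorem 5 (Final State Upper Bound).** $TPoA^{\rm rand}(H,n)\le12H^{1/3}$, and a tax with two levels suffices.

*Proof.* Let $\beta=H^{1/3}$. Set $t(k)=\beta^2$ if $M(k)>\beta^2$, and $t(k)=\beta$ otherwise. Then $t\ge M/\beta$, so $l(X)\le\beta\cdot OPT$.

Let $N=\#\{i\le y:v_i\ge\beta\}$. Non-users with $i>y$ cost at most $OPT$ in total. Those with $N<i\le y$ cost at most $\beta y\le\beta\cdot OPT$.

Suppose $N\ge1$, and let $h$ and $u$ be the final values of the counts in Lemma 4. Every user has value at least $\beta$. So the $u$ users with $i>N$ all have $i>y$, and $u\le OPT/\beta$. Every dear slot has $M>\beta^2$, so $J\le l(y)/\beta^2$. Also $K\le y\le l(y)$. Lemma 4 gives
$$\mathbb E\,h\le\mathbb E(N-X)_++\mathbb E\,u\le9\,OPT/\beta.$$
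Each of these $h$ agents has value below $t(X+1)\le\beta^2$. Altogether,
$$\mathbb E\,SC(S)\le(\beta+1+\beta+9\beta)\,OPT\le12\beta\cdot OPT.\qquad∎$$

**Theorem 6 (Final Load Upper Bound).** $TPoA^{\rm load}(H,n)\le18\min\{H^{1/5},n^{1/4}\}$.

*Proof.* Let $\beta=\min\{H^{1/5},n^{1/4}\}$. Set $t(k)=M(k)/\beta$ if $l(k)>\beta k$, and $t(k)=1$ otherwise. Again $l(X)\le\beta\cdot OPT$.

With $N_\lambda=\#\{i\le y:v_i>\lambda\}$, the value lost by stopping below $y$ is
$$R=\sum_{X<i\le y}v_i=\int_0^\infty(N_\lambda-X)_+\,d\lambda.$$
The range $\lambda\le1$ contributes at most $y\le l(y)$.

For $\lambda>1$ with $N_\lambda\ge1$, apply Lemma 4 with $N=N_\lambda$. A dear slot $j\le N$ has $t(j)>\lambda>1$. Hence $M(j)>\beta\lambda$ and $j<l(j)/\beta$. It follows that
$$J\le\frac{l(y)}{\beta\lambda},\qquad K\le K_0:=\min\Big\{n,\frac{l(y)}\beta\Big\},$$
and that $J=0$ once $\lambda\ge\Lambda:=\min\{H,l(y)\}/\beta$. By the choice of $\beta$,
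$$K_0\Lambda\le l(y)\min\{n/\beta,\ H/\beta^2\}\le\beta^3\,l(y).$$
Therefore
$$\mathbb E\,R\le l(y)+8\int_0^\Lambda\sqrt{\frac{K_0\,l(y)}{\beta\lambda}}\,d\lambda
=l(y)+16\sqrt{\frac{K_0\Lambda\,l(y)}\beta}\le(1+16\beta)\,l(y).$$
Since $SC(X)\le l(X)+R+\sum_{i>y}v_i$, we get $\mathbb E\,SC(X)\le(17\beta+1)\,OPT$. ∎

### 4.4 Lower Bounds for Random Order

**Theorem 7 (Final State Lower Bound).** For all $n\ge2$, $TPoA^{\rm rand}(H,n)\ge H^{1/3}/4$.

*Proof.* Let $l(0)=0$ and $l(k)=1+H(k-1)$ for $k\ge1$. Suppose that $t$ guarantees $r$, where $1\le r\le H^{1/3}/4$.

A lone agent of value below $t(1)$, among zeros, ends as a non-user, while $OPT\le1$. Hence $t(1)\le r$. By Lemma 3, $t(2)\ge H/r-1>H/(2r)\ge r$.

Take $v_1=H/(2r)$ and $v_2=r$, and let the others be zeros. The load passes through slot $2$ exactly once, and the two users at that moment are equally likely to be the one who leaves. So with probability at least $1/2$, the remaining user is not agent 1. If it is agent 2, the process stops. If it is a zero, she leaves, and agent 2 then takes the place with probability $1/2$.

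Thus agent 1 ends as a non-user with probability at least $1/4$. Since $OPT\le1+r\le2r$, we get $H/(8r)\le2r^2$. This contradicts $r^3\le H/64$. ∎

The last bound is harder, because a planner might prevent overshooting by inserting cheap slots at which agents can return early. We first show that a good tax has few such slots, and then that few are not enough.

**Theorem 8 (Final Load Lower Bound).** $TPoA^{\rm load}(H,n)\ge2^{-15}\min\{H^{1/5},n^{1/4}\}$.

*Proof.* Let $\beta=\min\{H^{1/5},n^{1/4}\}$. We may assume $\beta>2^{15}$. Let $w$ be the largest power of two with $w\le\beta^2/256$, and let $N=32w^2$. Then $N\le n/2048$.

Let $l(0)=0$. Give $l$ the increment $H$ at slot $q=N-w+1$ and at all slots above $N$, and the increment $1$ elsewhere. Suppose that $t$ guarantees $r$, where $1\le r<2^{-15}\beta$. Then
$$r^2<2^{-21}w,\qquad r\le w/8,\qquad 2rN\le H,\qquad l(N)\le2H.\tag{6}$$

Use the threshold $v=2^{-14}H/r$. By Lemma 3, $t(q)\ge H/r-N>v$, so slot $q$ is dear.

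Write $G_c(k)=\sum_{j>k}d_c(j)$. A departure at load $k$ raises $G_c$ by $d_c(k)$. When $d_c(k)\ge1$, a join at load $k$ lowers it by $d_c(k)-1$.

**Step 1: Cheap slots above $N+w$ are scarce.** We show that
$$\sum_{N+w<j\le2N}d_n(j)\le N/64.\tag{7}$$

Fix a power of two $m$ with $4w\le m\le2N$, and put $c=N+m$. Take $N$ agents of value $\max t$ and $513m$ agents of value $v$, and let the others be zeros. The first $N$ agents never leave. We have $OPT\le2H+mH/(16r)$ and $l(X)\ge H(X-N)$. Hence $\mathbb E(X-N)\le2r+m/16\le m/8$, and
$$\Pr[X\le N+m/4]\ge1/2.\tag{8}$$

Start from the first time the load is $c$, and let $U$ count the later joins through slots up to $c$. Such a join is made by an agent of value $v$, so its slot is cheap. It reverses an earlier departure through the same slot, which only a zero could have made. At most $m$ zeros are users at load $c$, so $U\le m$.

We claim that $G_c(k)-U/512$ is a supermartingale. If $d_c(k)=0$, no move increases it. If $d=d_c(k)\ge1$, then at most $m$ agents want to leave and at least $512m$ want to join. The changes that these agents would cause sum to at most
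$$md-512m\Big(d-1+\frac1{512}\Big)\le0.$$

If the load never reaches $c$, then $G_c(X)=0$. Thus $\mathbb E\,G_c(X)\le m/512$. Since $G_c$ is non-increasing, (8) gives $G_c(N+m/4)\le m/256$.

For $N+m/4<j\le N+m/2$, this implies $d_c(j)<c-j$, so $d_c(j)=d_n(j)$. The sum of $d_n(j)$ over this range is therefore at most $m/256$. Summing over $m$ proves (7).

**Step 2: Many agents are still misplaced at load $N+w$.** Now take $N$ agents of value $v$, and let the others be zeros. Let $h$ count the non-users of value $v$, and let $u$ count the zeros who are still users. Then $k=N-h+u$.

By (7), some $c\in(3N/2,2N]$ has $d_n(c)=0$. Put $D=G_c(N+w)\le N/64$. The process cannot stop above load $N$, so it reaches $c$ and later $N+w$. Consider the period between these two first arrivals. During it the load never exceeds $c$, because slot $c+1$ is dear. Let $U$ count the joins in this period.

Here $G_c(k)-U$ is a submartingale. If $d_c(k)=0$, nobody wants to join and a departure changes nothing. If $d=d_c(k)\ge1$, at least $u\ge h$ agents want to leave, each adding $d$, and exactly $h$ want to join, each subtracting $d$. Hence $\mathbb E\,U\le D$.

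At most $D+1$ slots in $(N+w,c]$ are cheap, and each is crossed downward once more than upward. So the expected number of moves through cheap slots is at most $3D+1\le N/12$.

Now follow the ratio $u/k$, which starts at $1/3$ or more. A move through a cheap slot lowers it by at most $1/N$. A move through a dear slot is the departure of a uniformly random user, since all users want to leave. Such a move preserves the ratio in expectation.

At load $N+w$ we therefore have $\mathbb E[u/k]\ge1/3-1/12=1/4$. Since $u/k\le1$, with probability at least $1/8$ we have $u\ge N/8=4w^2$.

**Step 3: The load overshoots.** Condition on such a state, in which $h=u-w$. List these $u$ zeros and $h$ non-users in the order in which they are next selected. This order is uniformly random. Once $a$ of the zeros and $b$ of the non-users have been selected, the load is at most $N+w-(a-b)$.

The walk $a-b$ ends at $w$. By the reflection principle, it reaches $2w$ with probability
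$$\binom{u+h}{u+w}\Big/\binom{u+h}{u}=\prod_{i=1}^{w}\Big(1-\frac{2w}{u+i}\Big)\ge1-\frac{2w^2}u\ge\frac12.$$
In that event the load falls to $N-w$ or below. It can never again exceed $N-w$, because slot $q$ is dear.

So with probability at least $1/16$ we have $X\le N-w$, and then $SC(X)\ge wv$. Since $OPT\le l(N)\le2H$, the guarantee gives $wv/16\le2Hr$. This says $r^2\ge2^{-19}w$, contradicting (6). ∎

## References

[1] M. Babaioff, R. Mundel and N. Nisan. Beyond Pigouvian taxes: A worst case analysis. arXiv:2107.12023, 2021.

[2] M. Charikar, H. Karloff, C. Mathieu, J. Naor and M. Saks. Online multicast with egalitarian cost sharing. *SPAA*, 2008.

[3] S. Chawla, J. Naor, D. Panigrahi, M. Singh and S. W. Umboh. Timing matters: Online dynamics in broadcast games. arXiv:1611.07745.

[4] C. Chekuri, J. Chuzhoy, L. Lewin-Eytan, J. Naor and A. Orda. Non-cooperative multicast and facility location games. *IEEE Journal on Selected Areas in Communications*, 2007.

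[5] J. C. Ely and W. H. Sandholm. Evolution in Bayesian games I: Theory. *Games and Economic Behavior*, 2005.

[6] M. Feldman, Y. Snappir and T. Tamir. The efficiency of best-response dynamics. *SAGT*, 2017. arXiv:2002.11461.

[7] H. Moulin. Incremental cost sharing: Characterization by coalition strategy-proofness. *Social Choice and Welfare*, 1999.

[8] D. Paccagnan, R. Chandan, B. L. Ferguson and J. R. Marden. Optimal taxes in atomic congestion games. arXiv:1911.09806.

[9] A. C. Pigou. *The Economics of Welfare*. Macmillan, 1920.

[10] R. W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 1973.

[11] T. Roughgarden and M. Sundararajan. Quantifying inefficiency in cost-sharing mechanisms. *Journal of the ACM*, 2009.

[12] W. H. Sandholm. Pigouvian pricing and stochastic evolutionary implementation. *Journal of Economic Theory*, 2007.
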